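# The mixing set with divisible capacities: no compact dual network formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti and Zambelli gave a network flow formulation of quadratic size for the mixing set with divisible capacities. We show that it cannot be replaced by a compact dual network formulation, such as exists for equal capacities. For $n$ rows and at most $m$ distinct capacities, $2\le m\le n$, an exact dual network formulation needs $n^{\Theta(\log m)}$ variables in the worst case. The same holds if we allow either arbitrary linear inequalities in two variables or integer variables (but not both). The main idea is to realize the path polytope of any layered digraph as a face of the convex hull.

**Keywords:** Mixing set, Extended formulations, Dual network matrices, Two variables per inequality, Lower bounds.

## 1 Introduction

Let $\beta_1,\dots,\beta_n$ be rational numbers, and let $\theta_1,\dots,\theta_n$ be positive rational numbers, each an integer multiple of the previous one. The *mixing set with divisible capacities* is

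$$M=\{(s,y)\in\mathbb R_+\times\mathbb Z^n \mid s+\theta_iy_i\ge\beta_i,\ i=1,\dots,n\}. \tag{1}$$

For equal capacities $\theta_i$, Günlük and Pochet [11] described $\operatorname{conv}(M)$, and Miller and Wolsey [16] gave a compact extended formulation. For divisible capacities, Zhao and de Farias [22] gave a polynomial optimization algorithm, and Conforti, Di Summa and Wolsey [3] a compact extended formulation. Without divisibility, optimization is NP-hard [6].

Conforti and Zambelli [4] used a unimodular transformation to reduce the divisible case to a shortest path problem. They obtained $\operatorname{conv}(M)$ as an affine image of a polyhedron of size $O(n^2)$, defined by flow conservation and nonnegativity. Its equations have at most two nonzero entries in each *column*.

For equal capacities one can instead have at most two nonzero entries in each *row*. After scaling and a change of signs, (1) is then a system of difference constraints in which some variables are integer. Conforti, Di Summa, Eisenbrand and Wolsey [2] convexify such systems by larger systems of difference constraints. This gives compact formulations for the mixing set and for many lot-sizing relaxations that contain it. Zambelli [21] recently proved that one can optimize over every mixed-integer system of difference constraints in strongly polynomial time. It is therefore natural to ask whether a better transformation than that of [4], possibly with additional variables, brings the divisible case into this theory.

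A *model* of a polyhedron $P$ consists of a set $Q\subseteq\mathbb R^N$ and an affine map $\varphi$ with $P=\operatorname{conv}(\varphi(Q))$. The set $Q$ is defined by finitely many linear inequalities and by the integrality of some variables. The *size* of the model is $N$. We call the model

- a *two-variable formulation* if no variable is required to be integer and every inequality involves at most two variables;
- a *mixed-integer dual network model* if every inequality has the form $z_j-z_i\ge\delta$ or $\pm z_j\ge\delta$;
- a *dual network formulation* if it is both.

We do not restrict $\varphi$, the number of inequalities, or the magnitude of the coefficients. A model of $M$ means a model of $\operatorname{conv}(M)$. Logarithms are in base 2.

Here we answer the question in the negative.

**Theorem 1** *Consider the sets (1) with at most $n$ rows and at most $m$ distinct capacities.*

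*(i) Each of them has a dual network formulation in which the numbers of variables and of inequalities are at most $(2n+2)^{\lceil\log(m+1)\rceil}+n+1$.*

*(ii) For all sufficiently large $n$ and all $2\le m\le n$, one of them has no two-variable formulation and no mixed-integer dual network model of size less than $n^{(\log m)/280}$. Its data are integers of $O(m\log n)$ bits each.*

*(iii) Fix $m\ge16$ and let $\gamma=\log m-\log\log m-3$. For all sufficiently large $n$, one of them has no two-variable formulation of size less than $n^{\gamma}$, and no mixed-integer dual network model of size less than $n^{\gamma/2}$.*

Thus the worst-case size is $n^{\Theta(\log m)}$ for all three kinds of model. For fixed $m$, the exponent for two-variable formulations is determined up to an additive $O(\log\log m)$. For mixed-integer models, a factor of about two in the exponent remains open.

The restrictions cannot be relaxed much. With both integrality and arbitrary two-variable inequalities, (1) is its own model. With three variables per inequality, introducing partial sums in the formulation of [4] gives size $O(n^2)$.

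The closest polyhedral results concern other restrictions. Fiorini and Pashkovich [7] proved lower bounds for formulations by uncapacitated flows, and proposed the study of separations between modelling tools. Kaibel and Walter [13] proved lower bounds for simple extensions of path polytopes. We know of no earlier superpolynomial bound for the above models of (1). The combinatorial part of our proof builds on work in monotone circuit complexity [14, 10, 18], which we discuss at the end of Section 4.

## 2 The reverse reduction

A *layered digraph of length $m$* has node layers $V_0,\dots,V_m$, where $V_0$ consists of the source and $V_m$ of the sink. Its arcs are partitioned into sets $E_1,\dots,E_m$, with $E_g\subseteq V_{g-1}\times V_g$. A *path* always goes from the source to the sink, and we assume that every node lies on a path. The *path polytope* is the convex hull of the arc incidence vectors of the paths.

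We first show that the reduction of [4] to shortest paths has a converse, with one row per arc and one capacity per layer.

**Theorem 2** *Let $G$ be a layered digraph of length $m$ with $n$ arcs, and let $R\ge\max\{2,|E_1|,\dots,|E_m|\}$ be an integer. There is a set (1) with $n$ rows, capacities $R,R^2,\dots,R^m$ and integer right-hand sides in $[0,R^m)$, whose convex hull has a face affinely isomorphic to the path polytope of $G$.*

*Proof.* Give the arcs $e\in E_g$ the numbers $\nu(e)=0,\dots,|E_g|-1$, so that arcs with the same head are consecutive and the arcs of one fixed path all have number 0. Let $p(\text{source})=0$. For $g=1,\dots,m$ define

$$\theta_e=R^g,\qquad \beta_e=\nu(e)R^{g-1}+p(u)\qquad\text{for } e=(u,v)\in E_g,$$

and for $v\in V_g$ let $p(v)$ be the least $\beta_e$ over the arcs entering $v$. By induction, the numbers $\beta_e$, $e\in E_g$, lie in $[0,R^g)$ and increase strictly with $\nu(e)$. Hence $p$ is injective on each layer. Also $p(\text{sink})=0$. Let $M$ be the resulting set (1).

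Put $T_0=\mathbb R$ and

$$S_g=\{\beta_e\mid e\in E_g\}+R^g\mathbb Z,\qquad T_g=\{p(v)\mid v\in V_g\}+R^g\mathbb Z .$$

Then $T_0\supseteq S_1\supseteq T_1\supseteq\dots\supseteq S_m\supseteq T_m=R^m\mathbb Z$. Write $\lfloor s\rfloor_S$ for the largest element of $S$ not exceeding $s$, and let $y^*_e(s)=\lceil(\beta_e-s)/\theta_e\rceil$.

As $s$ increases, $y_e^*(s)$ drops by one at each point of $\beta_e+\theta_e\mathbb Z$. For $e\in E_g$, the function $\lfloor s\rfloor_{S_g}$ has the same positive jump at all these points, and $\lfloor s\rfloor_{T_g}$ has the same nonnegative jump. All these step functions are right-continuous. So there are affine functions $\sigma_g,\tau_g$ of the variables $y_e$, $e\in E_g$, such that

$$\sigma_g(y^*(s))=\lfloor s\rfloor_{S_g},\qquad \tau_g(y^*(s))=\lfloor s\rfloor_{T_g},$$

and each of these variables has a negative coefficient in $\sigma_g$. Let $\tau_0=s$.

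We impose on $M$ the equations $\sigma_1=\tau_0,\dots,\sigma_m=\tau_{m-1}$, one at a time. Inductively, the points satisfying the first $g-1$ equations satisfy

$$\sigma_g\le\lfloor s\rfloor_{S_g}\le\lfloor s\rfloor_{T_{g-1}}=\tau_{g-1}.$$

The first inequality is tight exactly when $y_e=y^*_e(s)$ for all $e\in E_g$, and in that case $\tau_g=\lfloor s\rfloor_{T_g}$. After the last step $\tau_m\ge0$ is valid, since $s\ge0$, and we impose $\tau_m=0$. Each step passes to a face. We end with a face $F$ of $\operatorname{conv}(M)$, the convex hull of the points $(s,y^*(s))$ such that

$$\lfloor s\rfloor_{S_g}=\lfloor s\rfloor_{T_{g-1}}\quad(g=1,\dots,m),\qquad \lfloor s\rfloor_{T_m}=0. \tag{2}$$

For $e=(u,v)\in E_g$ let $\delta_e=\beta_e-p(v)$. Since arcs with the same head are consecutive, $a\equiv\beta_e\pmod{R^g}$ implies $\lfloor a\rfloor_{T_g}=a-\delta_e$.

Let $s$ satisfy (2). Put $a_g=\lfloor s\rfloor_{S_g}$ and $a_{m+1}=0$, and let $e_g\in E_g$ be the arc with $a_g\equiv\beta_{e_g}\pmod{R^g}$. Then

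$$s=a_1,\qquad a_{g+1}=a_g-\delta_{e_g}\quad(g=1,\dots,m). \tag{3}$$

For $g<m$, reducing (3) modulo $R^g$ shows that $p$ has the same value at the head of $e_g$ and at the tail of $e_{g+1}$. Thus $e_1,\dots,e_m$ is a path.

Conversely, given a path, define $s$ and the $a_g$ by $a_{m+1}=0$ and (3). Downward induction gives $a_g\equiv\beta_{e_g}\pmod{R^g}$. Upward induction then gives $\lfloor s\rfloor_{S_g}=a_g$ and $\lfloor s\rfloor_{T_g}=a_{g+1}$, so (2) holds.

Finally, for $e\in E_g$ we have

$$y^*_e(s)=\frac{\beta_{e_g}-a_g}{R^g}+\begin{cases}1&\text{if }\nu(e)>\nu(e_g),\\0&\text{otherwise.}\end{cases}$$

Together with (3), this shows that $(s,y)$ is an affine function of the incidence vector $x$ of the path. The inverse is affine too. If $e'$ follows $e$ in $E_g$, then $x_e=y_{e'}-y_e$. If $e$ is last and $e'$ is first, then $x_e=y_{e'}+1-y_e$. $\square$

**Example.** Let $m=3$, $V_1=\{u,u'\}$ and $V_2=\{v,v'\}$, with all possible arcs, and let $R=4$. The construction gives the following rows.

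| Arcs, in order | $\theta_e$ | $\beta_e$ |
|---|---|---|
| source to $u$, source to $u'$ | 4 | 0, 1 |
| $uv,\ u'v,\ uv',\ u'v'$ | 16 | 0, 5, 8, 13 |
| $v$ to sink, $v'$ to sink | 64 | 0, 24 |

The vertices of $F$ have $s=0,5,24,29$. For $s=5$ we get $y=(-1,-1;\,0,0,1,1;\,0,1)$ and $x=(0,1;\,0,1,0,0;\,1,0)$, which is the path through $u'$ and $v$.

## 3 A search problem

Let $(Q,\varphi)$ be a model of size $N$ of a polyhedron $P$. Let $(F_f)$ be a finite family of nonempty faces of $P$ with empty intersection, and put $Q_f=\{z\in Q\mid\varphi(z)\in F_f\}$. Each $Q_f$ is nonempty, and is the set of minimizers of an affine function over $Q$.

Fix a finite set $W\subseteq Q$. A *search tree* is a binary decision tree that, on each input $z\in W$, outputs an index $f$ with $z\notin Q_f$. Its tests have the form $\psi(z)\ge0$, where $\psi$ is an affine function of at most six variables. We show that small models have shallow search trees.

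**Lemma 3** *A two-variable formulation has a search tree of depth at most $\lceil\log(N+1)\rceil$.*

*Proof.* Each $Q_f$ is a face of $Q$, so it is defined by inequalities in at most two variables. The union of these systems is infeasible. By Farkas' lemma and Carathéodory's theorem, there are linearly independent affine functions $\psi_1,\dots,\psi_r$ with $\sum_j\psi_j=-1$, where $\psi_j$ involves at most two variables and is nonnegative on some $Q_{f_j}$.

If $N'$ variables occur in these functions, then $r\le N'+1$. Each such variable occurs at least twice, since it cancels in the sum, and there are at most $2N'+2$ occurrences in all. Hence at most two variables occur more than twice.

For each variable that occurs exactly twice, join the two functions containing it by an edge. The resulting multigraph has maximum degree at most two. Number the functions component by component, following each path or cycle. At most four edges leave any interval $J$ of indices, so $\psi_J=\sum_{j\in J}\psi_j$ involves at most six variables.

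Start from $J=\{1,\dots,r\}$, for which $\psi_J(z)<0$. One test identifies a half of $J$ whose sum is negative. After at most $\lceil\log r\rceil$ tests we have found $j$ with $\psi_j(z)<0$, and we output $f_j$. $\square$

With integer variables, Farkas' lemma no longer applies. We use instead the closure of $Q$ under componentwise maximum $\vee$ and minimum $\wedge$, which is also the basis of [21].

**Lemma 4** *A mixed-integer dual network model has a search tree of depth at most $2\lceil\log(N+1)\rceil+2$.*

*Proof.* Add bounds $|z_i|\le B$, where the integer $B$ is large enough to retain $W$ and a point of each $Q_f$. Introduce an integer variable $z_0$, equal to 0 on $W$, and substitute $z_i-z_0$ for $z_i$ in the inequalities and in $\varphi$. We keep the names $Q$ and $Q_f$, and let $I\ni0$ index the integer variables.

All inequalities now have the form $z_j-z_i\ge\delta$. The set $Q$ is closed under $\vee$, $\wedge$, and the addition of integer multiples of the all-ones vector $\mathbf 1$. So is each $Q_f$, because $(z\vee z')+(z\wedge z')=z+z'$ and $\varphi(z+\mathbf 1)=\varphi(z)$. All our tests will compare a difference of two variables with a constant.

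Call an inequality

$$z_p-z_{p'}\ge c,\qquad p,p'\in I,\ c\in\mathbb Z, \tag{4}$$

*certified* if some tree of depth at most $\lceil\log(N+1)\rceil+2$ answers correctly for all $z\in Q$ that violate it. We allow $p=p'$. An inequality (4) that is valid on some $Q_f$ is certified by a single leaf.

*Claim. Every $\zeta\in\mathbb Z^I$ violates a certified inequality.*

We first derive the lemma from the claim. Take the bounds $|z_p-z_0|\le B$, $p\in I$. For each of the finitely many $\zeta$ within these bounds that have $\zeta_0=0$, add a certified inequality violated by $\zeta$. This system of difference constraints has integer right-hand sides and no integer solution. So it contains a cycle of at most $N+1$ inequalities $z_{p_t}-z_{p_{t-1}}\ge c_t$ with $\sum_tc_t>0$. Bisection, with the tests $z_{p_t}-z_{p_0}\ge c_1+\dots+c_t$, finds one that $z$ violates. We then run its tree.

We now prove the claim. We may assume that $\zeta$ satisfies every inequality (4) that is valid on some $Q_f$. Then, for each $f$ and all $p,p'\in I$, there is a point $z^{p,p'}\in Q_f$ with $z_p-z_{p'}\ge\zeta_p-\zeta_{p'}$. Translate it so that $z_{p'}=\zeta_{p'}$. The point $\bigwedge_{p'}\bigvee_pz^{p,p'}$ belongs to

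$$Q_f(\zeta)=\{z\in Q_f\mid z_I=\zeta\}.$$

Thus $Q_f(\zeta)$ is a nonempty face of the polytope $\{z\in Q\mid z_I=\zeta\}$. It has a least element $u^f$ and a greatest element $v^f$, and it is defined by $z_0=\zeta_0$ and a system of difference constraints.

The union of these systems is infeasible, since a solution could be translated along $\mathbf 1$ to satisfy $z_0=\zeta_0$. Hence there are indices $j_0,\dots,j_r=j_0$, with $r\le N+1$, and inequalities

$$z_{j_t}\ge z_{j_{t-1}}+\delta_t\quad\text{valid on }Q_{f_t}(\zeta),\qquad t=1,\dots,r,$$

with $\Delta=\sum_t\delta_t>0$. Extend $j_t,\delta_t,f_t$ periodically, and put

$$\xi_t(z)=z_{j_t}-(\delta_1+\dots+\delta_t),\qquad \alpha_t=\xi_t(u^{f_t}),\qquad \omega_t=\xi_{t-1}(v^{f_t}).$$

Since $\alpha_{t+r}=\alpha_t-\Delta$, there is a last $t\ge0$ at which $\alpha_t$ is largest. Starting the cycle there, we may assume that $\alpha_t<\alpha_0$ for all $t\ge1$.

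Let $\omega=\min\{\omega_1,\dots,\omega_r\}$, and let $H$ be the half-line $\{\xi\mid\xi\ge\alpha_0,\ \xi>\omega\}$. Let $t^*\in\{1,\dots,r\}$ be the first index with $\omega_{t^*}\notin H$. We need three facts.

(a) If $t\ge1$ and $z\in Q_{f_t}$, then $\max\{\xi_t(z),\alpha_t\}\ge\min\{\xi_{t-1}(z),\omega_t\}$.

(b) There is $p'\in I$ such that every $z\in Q_{f_0}$ with $z_{p'}\ge\zeta_{p'}$ has $\xi_0(z)\ge\alpha_0$.

(c) There is $p\in I$ such that every $z\in Q_{f_{t^*}}$ with $z_p\le\zeta_p$ has $\xi_{t^*-1}(z)\le\omega_{t^*}$.

For (a), apply the inequality $\xi_t\ge\xi_{t-1}$ to $(z\vee u^{f_t})\wedge v^{f_t}$, which lies in $Q_{f_t}(\zeta)$. If (b) fails, take a counterexample for each $p'$ and let $z$ be their maximum. Then $z_I\ge\zeta$, so $z\wedge v^{f_0}$ lies in $Q_{f_0}(\zeta)$. This point has $\xi_0<\alpha_0$, contrary to the choice of $u^{f_0}$. The proof of (c) is symmetric.

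The inequality $z_p-z_{p'}\ge\zeta_p-\zeta_{p'}+1$ is violated by $\zeta$. We show that it is certified. Let $z\in Q$ violate it, and translate $z$ so that $z_{p'}=\zeta_{p'}$. Then $z_p\le\zeta_p$. In terms of the original point, each $\xi_t=\xi_t(z)$ is $z_{j_t}-z_{p'}$ plus a constant, so the tests below have the required form. Two tests distinguish three cases.

- *$\xi_0<\alpha_0$.* Then $z\notin Q_{f_0}$ by (b).
- *$\alpha_0\le\xi_0\le\omega$.* Since $\xi_r=\xi_0-\Delta$, bisection finds $t\in\{1,\dots,r\}$ with $\xi_{t-1}\ge\xi_0>\xi_t$. Then $\max\{\xi_t,\alpha_t\}<\xi_0\le\min\{\xi_{t-1},\omega_t\}$, so $z\notin Q_{f_t}$ by (a).
- *$\xi_0\in H$.* Bisection finds $t\in\{1,\dots,t^*\}$ such that $\xi_{t-1}\in H$ and either $t=t^*$ or $\xi_t\notin H$. If $t=t^*$, then $\xi_{t-1}>\omega_t$, so $z\notin Q_{f_t}$ by (c). Otherwise $\xi_{t-1},\omega_t\in H$ and $\xi_t,\alpha_t\notin H$, so $z\notin Q_{f_t}$ by (a).

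Each bisection takes at most $\lceil\log r\rceil$ tests. $\square$

## 4 The lower bound

Let $d\ge2$ and $k,q\ge1$ be integers, and put

$$L=(2k-1)(2^q-1),\qquad \ell=L+k-1.$$

The layered digraph $G(d,k,q)$ has $L$ inner layers, each a copy of $\{1,\dots,d\}^k$. A node $(u_1,\dots,u_k)$ is joined to all nodes $(u_2,\dots,u_k,u_{k+1})$ of the next inner layer. The source is joined to every node of layer 1, and every node of layer $L$ is joined to the sink. The length is at most $(2k-1)2^q$, and each $E_g$ has at most $d^{k+1}$ arcs.

We identify the paths with the words in $X=\{1,\dots,d\}^\ell$. The node of a path in layer $j$ consists of the letters in positions $j,\dots,j+k-1$. Put

$$h=kq,\qquad \lambda=\lceil\log d\rceil,\qquad \kappa=(2^{h+3}\lambda)^3,\qquad K=(d/\kappa)^h.$$

Note that $h\le\ell\le 2k\,2^q\le2^{h+1}$.

A *colouring* assigns 0 or 1 to each node, with 0 at the source and 1 at the sink. Every path then contains a *bichromatic* arc, that is, one whose ends have different colours. Such an arc is hard to find, even by a tree that depends on the colouring.

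**Lemma 5** *Let $\mathcal F$ be a family of at most $|X|^{13}$ subsets of $X$, closed under complementation. Suppose that for every colouring there is a decision tree of depth at most $D$ that tests membership in sets of $\mathcal F$ and, for each $a\in X$, outputs a bichromatic arc of $a$. Then $2^{D+1}\ge K$.*

*Proof.* Suppose that $2^{D+1}<K$. Then $d>\kappa$ and $D<h\lambda$. Put

$$\varepsilon=\frac1{2h\lambda},\qquad b=10\cdot2^h\ell h\lambda^2.$$

We have $(1-\varepsilon)^D\ge1/2$. Since $h^3\le2^{h+2}$, we also have $2bh/\varepsilon\le320\cdot8^h\lambda^3\le\kappa$. Thus $bh/\kappa\le\varepsilon/2$ and $b<d$.

*States.* A *state of level $i$*, $0\le i\le D$, consists of a set $A\subseteq X$ and an ordered list $\rho$ of distinct inner nodes, such that:

- every node of $\rho$ lies on all paths of $A$;
- every other inner node lies on at most $|A|/\kappa$ paths of $A$;
- $|A|\ge\big(\frac{1-\varepsilon}2\big)^i\kappa^{-|\rho|}|X|$.

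In particular, $(X,\emptyset)$ is a state of level 0. The nodes of $\rho$ lie in different layers, so they prescribe some number $c\ge|\rho|$ of letters. From $|A|\le d^{-c}|X|$ we get $(d/\kappa)^c\le2^{D+1}<K$. Hence every state satisfies

$$|\rho|\le c<h. \tag{5}$$

We associate an interval $J(\rho)$ of layers with each state. Start from $J=\{1,\dots,L\}$ and read the nodes of $\rho$ in order. If the layer of a node is outside $J$, do nothing. Otherwise call the node *decisive*, delete from $J$ the layers at distance less than $k$ from it, and keep the longer of the two remaining sides (the left one in case of a tie).

Decisive nodes prescribe disjoint sets of $k$ letters, so by (5) there are at most $q-1$ of them. Each at most halves the quantity $|J|+2k-1$, which starts at $(2k-1)2^q$. Therefore $J(\rho)\neq\emptyset$. No node of $\rho$ lies in a layer of $J(\rho)$.

A colouring *agrees* with the state if it gives 0 to the nodes of $\rho$ before $J(\rho)$ and 1 to those after it. If the list of another state extends $\rho$, its interval is contained in $J(\rho)$, so it requires the same colours on $\rho$.

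*Successors.* Let $(A,\rho)$ be a state of level $i<D$, and let $V\in\mathcal F$ satisfy $|A\cap V|\ge|A|/2$. We construct states $(A_j,\rho_j)$, $j=1,\dots,b$, of level $i+1$, such that $A_j\subseteq A\cap V$, the list $\rho_j$ extends $\rho$, and the sets $\rho_j\setminus\rho$ are pairwise disjoint. These sets may be empty.

To construct the $j$th state, discard from $A\cap V$ the paths that meet $\rho_{j'}\setminus\rho$ for some $j'<j$. By (5), at least

$$|A|\left(\frac12-\frac{bh}\kappa\right)\ge|A|\,\frac{1-\varepsilon}2$$

paths remain. Start with the list $\rho$. As long as some unlisted inner node lies on more than a fraction $1/\kappa$ of the remaining paths, append it to the list and keep only the paths through it. This ends in a state with the required properties.

Starting from $(X,\emptyset)$, fix such successors recursively for every admissible $V$. These choices do not depend on any colouring. The number of pairs of a state and a set $V$ that arise is at most

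$$\sum_{i<D}(b|\mathcal F|)^i|\mathcal F|\le(b|\mathcal F|)^D\le d^{14\ell D}\le2^{14\ell h\lambda^2}.$$

*The colouring.* Colour the inner nodes independently and uniformly at random. Fix one of these pairs, and condition on agreement with its state. Agreement with the $b$ successors then depends on disjoint sets of fewer than $h$ further nodes. The probability of agreeing with none of them is at most

$$(1-2^{-h})^b\le e^{-10\ell h\lambda^2}.$$

Since $2^{14}<e^{10}$, some colouring has the following property: whenever it agrees with the state of a pair, it also agrees with one of the successors of that pair.

Descend the tree of this colouring, starting from the state $(X,\emptyset)$. At each test, choose an outcome shared by at least half of $A$, and pass to a corresponding successor with which the colouring agrees. We reach a leaf with a state $(A,\rho)$, and all paths of $A$ contain the bichromatic arc written at that leaf.

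Since $\kappa>1$, each end of this arc is the source, the sink, or a node of $\rho$. The two ends lie in consecutive layers outside the nonempty interval $J(\rho)$. They are therefore on the same side of it and have the same colour, a contradiction. $\square$

**Proposition 6** *Let $P$ be a polyhedron with a face affinely isomorphic to the path polytope of $G(d,k,q)$. Every two-variable formulation of $P$ has size at least $K/4$. Every mixed-integer dual network model of $P$ has size at least $\sqrt K/6$.*

*Proof.* Let $(Q,\varphi)$ be such a model, of size $N\ge1$. Since $K\le d^h\le|X|$, we may assume $N\le|X|/2$. Each path $a$ corresponds to a vertex of $P$, which equals $\varphi(z^a)$ for some $z^a\in Q$. Let $W=\{z^a\mid a\in X\}$.

For an arc $f$, let $F_f$ be the face spanned by the paths that avoid $f$. It is nonempty. For any colouring, the faces $F_f$ of the bichromatic arcs have empty intersection. A search tree for these faces, on input $z^a$, outputs a bichromatic arc of $a$.

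Let $\mathcal F$ consist of the sets $\{a\mid\psi(z^a)\ge0\}$, where $\psi$ is an affine function of at most six variables, and of their complements. This family does not depend on the colouring. Halfspaces in $\mathbb R^6$ have VC-dimension 7, so by Sauer's lemma they cut out at most $\sum_{i\le7}\binom{|X|}i\le|X|^7$ subsets of $|X|$ given points. Hence $|\mathcal F|\le2N^6|X|^7\le|X|^{13}$.

Since $2^{\lceil\log(N+1)\rceil}\le2N$, Lemmas 3 and 5 give $4N\ge K$ in the first case. Lemmas 4 and 5 give $32N^2\ge K$ in the second. $\square$

*Proof of Theorem 1(ii) and (iii).* In both cases we choose $G(d,k,q)$ with length at most $m$ and at most $n$ arcs. We then apply Theorem 2, with $R=n$, and Proposition 6.

For (ii), take

$$k=1,\qquad q=\left\lfloor\min\left\{\log m,\tfrac1{14}\log n\right\}\right\rfloor,\qquad d=\left\lfloor\sqrt{n/2^q}\right\rfloor.$$

For large $n$ we have $q\ge1$, and hence $q\ge(\log m)/28$. Moreover,

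$$\frac d\kappa\ge\frac{n^{1/2}\,2^{-7q/2}}{2^{10}\log^3n}\ge\frac{n^{1/4}}{2^{10}\log^3n}\ge36\,n^{1/5}.$$

Thus $K\ge36\,n^{q/5}$, and both bounds of Proposition 6 are at least $n^{q/10}\ge n^{(\log m)/280}$.

For (iii), take

$$k=\lfloor\log m\rfloor,\qquad q=\left\lfloor\log\frac m{2k}\right\rfloor,\qquad d=\left\lfloor(n/m)^{1/(k+1)}\right\rfloor.$$

Since $m\ge16$, we have $1\le q\le k$. For fixed $m$ we get $K=n^{kq/(k+1)-o(1)}$, and $kq/(k+1)>q-1>\gamma$. $\square$

The problem of finding a bichromatic arc is due to Karchmer and Wigderson [14]. Grigni and Sipser [10] adapted their argument to show that monotone nondeterministic logarithmic space is not closed under complementation. That result is the Boolean counterpart of Proposition 6, and corresponds to systems of inequalities $0\le z_i\le z_j\le1$. Johannsen [12] extended the bound of [14] to monotone real circuits.

Our proof of Lemma 5 follows the simulation method of Raz and McKenzie [18], and fixes frequent nodes in the manner of [9, 15]. The structure of infeasible two-variable systems behind Lemma 3 goes back to Shostak [20]. The first step in the claim of Lemma 4 is the standard description of L-convex sets by difference constraints [17].

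## 5 A dual network formulation

It remains to prove the upper bound. We combine Savitch's midpoint recursion [19] with Balas' formulation for a union of polytopes [1]. Writing the latter in cumulative variables preserves difference constraints.

**Lemma 7** *The path polytope of a layered digraph of length at most $2^q$, with at most $w$ nodes in each layer, has a dual network formulation with fewer than $(2w)^q$ variables and fewer than $(2w)^q$ inequalities.*

*Proof.* By induction on $q$, we construct a bounded formulation in which every inequality compares two terms, each a variable or one of the constants 0 and 1. For length one the polytope is a point, and nothing is needed.

Otherwise, choose a layer that splits the digraph into two parts of length at most $2^{q-1}$. Call its nodes $1,\dots,w'$. The polytope of the paths through node $v$ is the Minkowski sum of the path polytopes before and after $v$. So it can be written as $c_v+B_vO_v$, where $c_v$ is a vector, $B_v$ is a matrix, and $O_v$ is the product of two formulations given by induction.

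Introduce variables $\eta_1,\dots,\eta_{w'-1}$ with

$$0=\eta_0\le\eta_1\le\dots\le\eta_{w'}=1.$$

For each $v$, write the system of $O_v$ in its own variables $\mu^v$, and replace the constants 0 and 1 by $\eta_{v-1}$ and $\eta_v$. For fixed $\eta$, its solution set is $\eta_{v-1}\mathbf 1+(\eta_v-\eta_{v-1})O_v$. This holds also when $\eta_v=\eta_{v-1}$, because $O_v$ is bounded. Hence the image of the whole system under the affine map

$$\sum_v\big[(\eta_v-\eta_{v-1})c_v+B_v(\mu^v-\eta_{v-1}\mathbf 1)\big]$$

is the path polytope. The numbers of variables and of inequalities are at most $w+2w((2w)^{q-1}-1)<(2w)^q$. $\square$

We now express (1) as a path problem with one inner layer for each distinct capacity. The exchange argument below is that of [4, Lemma 1], written in the original variables; see also [22].

*Proof of Theorem 1(i).* We may assume that there are exactly $n$ rows and $m$ distinct capacities $C_1<\dots<C_m$. Put $\beta_0=0$, $i_{m+1}=0$ and $a_{m+1}=0$. For $(i_1,\dots,i_m)\in\{0,\dots,n\}^m$ define

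$$
\begin{aligned}
a_g&=a_{g+1}+\big((\beta_{i_g}-\beta_{i_{g+1}})\bmod C_g\big),\qquad s=a_1,\\
y_j&=\frac{\beta_{i_g}-a_g}{C_g}+\left\lceil\frac{\beta_j-\beta_{i_g}}{C_g}\right\rceil\qquad\text{if }\theta_j=C_g .
\end{aligned}\tag{6}
$$

By divisibility, $a_g\equiv\beta_{i_g}\pmod{C_g}$, so $y_j=\lceil(\beta_j-a_g)/C_g\rceil$. Since $s\ge a_g\ge0$, the point $(s,y)$ belongs to $M$.

Conversely, let $(s,y)$ be a vertex of $\operatorname{conv}(M)$. Let $a_g$ be the maximum of 0 and the numbers $\beta_j-\theta_jy_j$ with $\theta_j\ge C_g$. Let $i_g$ be an index attaining this maximum, with $i_g=0$ if it is 0. Then $a_g\equiv\beta_{i_g}\pmod{C_g}$.

We have $s=a_1$, since otherwise $s$ could be moved in both directions. Likewise $y_j=\lceil(\beta_j-a_g)/C_g\rceil$ when $\theta_j=C_g$, since otherwise $y_j$ could be changed by $\pm1$.

Suppose that $a_g-a_{g+1}\ge C_g$. Then we stay in $M$ when we change $s$ by $\pm C_g$ and every $y_j$ with $\theta_j\le C_g$ by $\mp C_g/\theta_j$. This is impossible at a vertex. Hence $0\le a_g-a_{g+1}<C_g$, and the vertex has the form (6).

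Each coordinate in (6) is a sum of terms that depend on at most two consecutive indices. The convex hull of these points is therefore an affine image of the path polytope of the complete layered digraph with $m$ inner layers of $n+1$ nodes. Apply Lemma 7 with $w=n+1$ and $q=\lceil\log(m+1)\rceil$.

Since the data are rational, $\operatorname{conv}(M)$ is a polyhedron with the same recession cone as the linear relaxation of (1) (Meyer's theorem; see [5]). This cone is pointed and has $n+1$ extreme rays. Adding one nonnegative variable for each ray completes the formulation. $\square$

**Remark 8** *The digraph $G(d,1,q)$ is the complete layered digraph of length $2^q$ and width $d$. By Proposition 6 and Lemma 7, for fixed $q$ and $d\to\infty$, the least size of a two-variable formulation of its path polytope is $d^{q+o(1)}$. Its flow formulation [8] has size $O(d^2)$.*
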